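# THE OPTIMAL ORDER OF CONVERGENCE FOR A NON-SMOOTH HERMITIAN EIGENVALUE OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

At an extreme point where two eigenvalue curves cross, the implicit determinant method of Gong and Su has order 2, with one factorization and three solves per step. We determine how far this can be improved. We consider deterministic methods in exact arithmetic with unlimited memory. Each step uses one new parameter value, boundedly many matrix-vector products, and $s$ further vectors. Each of these is the solution of a shifted or bordered system, or an exact eigenvector for one of the crossing eigenvalues. If the curves do not all have the same slope, the best local order that holds uniformly in the matrix size is exactly $s+1$, for every multiplicity $m\ge2$. The lower bound already holds for real symmetric affine problems. It is attained by a two-vector iteration that uses only unbordered solves and does not know $m$. We also show that the implicit determinant method can break down at a triple eigenvalue.

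*Mathematics subject classification:* 15A18, 65F15, 65Y20.

*Key words:* Eigenvalue optimization, Multiple eigenvalue, Implicit determinant method, Order of convergence, Lower bound.

## 1. Introduction

Let $A(\omega)$ be an $n\times n$ Hermitian matrix, analytic in a real parameter $\omega$, with eigenvalues $\lambda_1(\omega)\ge\dots\ge\lambda_n(\omega)$. For $\varphi=\lambda_l$ and an open interval $\Omega$, consider

$$\min_{\omega\in\Omega}\varphi(\omega)\quad\text{or}\quad\max_{\omega\in\Omega}\varphi(\omega).\tag{1.1}$$

We study a local extreme point $\omega^*$ at which $\lambda^*=\varphi(\omega^*)$ has multiplicity $m\ge2$. Such points occur, for instance, in computing the Crawford number [3, 6]. We write $z=(\omega,\lambda)$, $M(z)=A(\omega)-\lambda I$ and $M_*=M(z^*)$.

The implicit determinant method (IDM) goes back to Spence and Poulton [15], and Freitag and Spence [5] used it for the distance to instability. Gong and Su [6] extended it to $m=2$. Their Algorithm 3.1 converges quadratically and replaces eigenvalue computations by three solves with one bordered matrix. For $m>2$ they observed faster than quadratic convergence in one experiment and left the analysis open.

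Lu, Su and Bai [9, 10] proved quadratic convergence of their 2D Rayleigh quotient iteration for multiplicity at most 2, and remarked that the argument extends to some higher multiplicities. Kangal and Mengi [7] proved quadratic convergence of a subspace method that computes several eigenvectors per step. For $m=2$, one can also apply Newton's method to $M(z)x=0$, $C^{\mathrm H}x=d$, with $C$ of size $n\times2$. Using each Jacobian $s$ times then gives order $s+1$ by the classical device of Shamanskii [14]. For $m>2$ this Jacobian is singular at the solution.

These results give no limit on the order, and Hermitian structure often allows more than Newton's method does: Rayleigh quotient iteration is cubic with one solve [13]. Limits are known for scalar root-finding with memory [2], and there are lower bounds for matrix problems accessed through products [1, 4, 11]. Neither setting includes linear solves or eigenvectors. We allow the following queries.

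- **Product.** The answer is $A^{(j)}(\omega)u$, for chosen $j\ge0$, $\omega$ and $u$.
- **Solve at $\omega$.** The answer is the solution of
$$\begin{bmatrix}A(\omega)-\lambda I&B_1\\ B_2^{\mathrm H}&B_3\end{bmatrix}\begin{bmatrix}w\\h\end{bmatrix}=\begin{bmatrix}g\\d\end{bmatrix}.\tag{1.2}$$
The method chooses $\lambda$, the right-hand side and the border, which may be empty. If the matrix is singular, any solution or any nonzero null vector may be returned.
- **Eigenpair at $\omega$.** The method chooses one of the $m$ indices $i$ with $\lambda_i(\omega^*)=\lambda^*$. The answer is $\lambda_i(\omega)$ and a unit eigenvector $w$.

**Definition 1.1.** Let $s\ge1$. An *$s$-method* is a deterministic procedure of the following form, for some constant $L$. It first makes at most $L$ products. In step $k=0,1,\dots$ it announces an estimate $\hat z_k=(\hat\omega_k,\hat\lambda_k)$ and a value $\omega_k\in\Omega$. It then makes, adaptively, at most $L$ products and a total of at most $s$ solves and eigenpair queries, each at one of $\omega_0,\dots,\omega_k$. Borders have at most $L$ columns. Arithmetic is exact and memory is unlimited.

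We say that the method has *order $\rho$* on a family of problems if $\|\hat z_k-z^*\|\le c_1\exp(-c_2\rho^k)$ for all $k$, with the same $c_1,c_2>0$ for the whole family. Our families contain all sizes $n$. This is necessary, since $2n$ products reveal an affine $A(\omega)$ completely.

In this paper we prove that the optimal local order of $s$-methods is $s+1$, provided that the $m$ curves through $z^*$ do not all have the same slope. Thus the three solves of IDM can give order 4 and no more, and a single solve suffices for order 2. Moreover, in the worst case an exact eigenvector contributes no more to the order than one solve with an existing factorization.

Section 2 constructs an iteration of order $s+1$, and Section 3 proves the matching lower bound. Section 4 gives two examples on IDM for $m>2$. Conclusions follow in Section 5.

## 2. An Iteration of Order $s+1$ for the Non-smooth Case

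Let $E=\ker M_*$, let $\Pi$ be the orthogonal projector onto $E$, and put $Q=I-\Pi$. The eigenvalues of $D=\Pi A'(\omega^*)|_E$ are the slopes of the analytic eigenvalue curves through $z^*$ [8].

**Assumption 2.1.** *The operator $D$ is not a multiple of the identity.*

This holds whenever $\varphi$ is not differentiable at $\omega^*$. For a unit vector $x$, put $\mu(x)=x^{\mathrm H}A'(\omega^*)x$. Fix a real $\mu^*$ that is not an eigenvalue of $D$, and unit vectors $p^*,q^*\in E$, such that

$$\mu(p^*)=\mu(q^*)=\mu^*,\qquad \gamma:=\operatorname{Re}\,q^{*\mathrm H}(D-\mu^*I)p^*\ne0.\tag{2.1}$$

Such data exist. Let $u_\pm$ be unit eigenvectors for the extreme eigenvalues $d_-<d_+$ of $D$. Choose $\mu^*\in(d_-,d_+)$ outside the spectrum and set

$$p^*,q^*=\sqrt{\frac{\mu^*-d_-}{d_+-d_-}}\;u_+\ \pm\ \sqrt{\frac{d_+-\mu^*}{d_+-d_-}}\;u_-.\tag{2.2}$$

For $\mu^*=0$ these are isotropic vectors, as used in [6, Section 3.2].

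Let $\beta\ge1$ bound $1/|\gamma|$, $\|(D-\mu^*I)^{-1}\|$ and the norm of the pseudoinverse $M_*^\dagger$. Let it also bound $\|A'(\omega)\|$ and $\|A''(\omega)\|$ on an interval $|\omega-\omega^*|\le1/\beta$ contained in $\Omega$. In this section all constants, including the small constant $c_0>0$, depend only on $s$ and $\beta$.

### 2.1. Algorithm

Given unit vectors $x,y$, we estimate $z^*$ from the two real equations

$$x^{\mathrm H}M(z)x=0,\qquad \operatorname{Re}\,y^{\mathrm H}M(z)x=0.\tag{2.3}$$

Let $\nu$ be the least integer with $2^\nu\ge2s+2$. Denote by $Z(x,y;z)$ the result of $\nu$ Newton steps for (2.3), starting from $z$. This needs only products. As for a two-sided Rayleigh quotient [13], the error is a product of two vector errors.

**Lemma 2.1.** *Let $(x,y)$ be within $c_0$ of $(p^*,q^*)$ or of $(q^*,p^*)$. Suppose that $\|Qx\|\le a$ and $\|Qy\|\le b$, with $a\le b\le c_0$. Suppose also that $\|z-z^*\|\le c_0$ and $\|z-z^*\|^{2s+2}=O(a^2)$. Then $\hat z=Z(x,y;z)$ is defined, and*

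$$\hat z-z^*=O(ab),\qquad M(\hat z)=M_*+(\hat\omega-\omega^*)\big(A'(\omega^*)-\mu(x)I\big)+O(a^2).\tag{2.4}$$

*Proof.* Since $M_*=QM_*Q$, the left sides of (2.3) at $z^*$ are $O(a^2)$ and $O(ab)$. For the exact pair, in either order, the Jacobian at $z^*$ has determinant $\gamma$. So for small $c_0$ the Jacobian is Lipschitz and has a bounded inverse near $z^*$.

Hence (2.3) has a solution $z^\circ=z^*+O(ab)$, and quadratic convergence of Newton's method gives $\hat z-z^\circ=O(a^2)$. Expanding the first equation gives

$$\lambda^\circ-\lambda^*=\mu(x)(\omega^\circ-\omega^*)+O(a^2).$$

Taylor expansion of $M$ now gives (2.4). □

The matrix that we factorize is nearly singular, but its inverse is large only along $E$.

**Lemma 2.2.** *If $\|T-(A'(\omega^*)-\mu^*I)\|\le1/(2\beta)$ and $0<t\le c_0$, then $M_*+tT$ is nonsingular, and*

$$\|(M_*+tT)^{-1}\|=O(1/t),\qquad\|Q(M_*+tT)^{-1}\|=O(1).$$

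*Proof.* Let $(M_*+tT)w=g$. Applying $M_*^\dagger$ gives $\|Qw\|=O(\|g\|+t\|w\|)$. Applying $\Pi$ gives $t\Pi Tw=\Pi g$. The inverse of $\Pi T|_E$ has norm at most $2\beta$, so $\|\Pi w\|=O(\|g\|/t+\|Qw\|)$. For small $t$ these estimates give $\|w\|=O(\|g\|/t)$, and then $\|Qw\|=O(\|g\|)$. □

We keep two vectors of unequal accuracy. Each step improves only the worse one, using Neumaier's residual inverse iteration [12], and then exchanges their roles. By (2.4), the error of $\hat z$ lies almost entirely along a known line. We place the shift on that line, so that the leading part of this error merely rescales the new vector.

For a parameter $\theta\in(0,1)$, put

$$\varepsilon_k=\theta^{(s+1)^k},\qquad\sigma_k=\theta\varepsilon_k\varepsilon_{k+1}.$$

**Algorithm 2.1.** Two-vector iteration for the non-smooth case

**Require:** initial point $z$, unit vectors $p,q$, parameter $\theta$.

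**Ensure:** estimates $\hat z_k$ of $z^*$.

1. Set $\hat z=Z(p,q;z)$ and $k=0$.
2. Output $\hat z_k=\hat z$. Set $\mu=p^{\mathrm H}A'(\hat\omega)p$ and $N=A'(\hat\omega)-\mu I$.
3. Set $q\leftarrow q-\dfrac{q^{\mathrm H}Nq}{2\operatorname{Re}q^{\mathrm H}Np}\,p$, and normalize $q$.
4. Set $z_k=\hat z+\sigma_k(1,\mu)$, and factorize $M(z_k)$.
5. Repeat $s$ times: set $q\leftarrow q-M(z_k)^{-1}M(\hat z)q$, normalize $q$, and set $\hat z\leftarrow Z(q,p;z_k)$.
6. Exchange $p$ and $q$, increase $k$ by one, and go to line 2.

This is an $s$-method with one factorization per step. It uses neither $m$ nor a basis of $E$.

### 2.2. Convergence

**Theorem 2.1.** *Under Assumption 2.1, there is $\theta_0>0$, depending only on $s$ and $\beta$, with the following property. Let $0<\theta\le\theta_0$, and let $z,p,q$ be within $\theta^{s+2}$ of $z^*,p^*,q^*$. Then Algorithm 2.1 is well defined, and*

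$$\|\hat z_k-z^*\|\le\theta^{(s+1)^k}\qquad(k\ge0).$$

*Proof.* Put $a_k=\theta\varepsilon_{k+1}$ and $b_k=\theta\varepsilon_k$. Omitting the index $k$, we have

$$\sigma\le a\le b\le\theta^2,\quad ab=\theta\sigma,\quad a^2\le b\sigma,\quad b\sigma^s=\theta^sa_{k+1},\quad a=b_{k+1}.\tag{2.5}$$

We show by induction that at line 2

$$\|Qp\|\le a_k,\qquad\|Qq\|\le b_k,\tag{2.6}$$

and that (2.4) holds with $x=p$. For $k=0$ this follows from the hypothesis and Lemma 2.1. The estimates below have constants independent of $k$ as long as the pair stays within $c_0$ of $(p^*,q^*)$ or $(q^*,p^*)$. We check this condition at the end.

Since $p^{\mathrm H}Np=0$, line 3 makes $q^{\mathrm H}Nq=0$. Afterwards $\|Qq\|=O(b)$, and both $\mu(p)$ and $\mu(q)$ equal $\mu+O(\sigma)$.

Let $t=\omega_k-\omega^*$. By (2.4) and (2.5), $t=\sigma(1+O(\theta))$ and

$$M(z_k)=M_*+t\big(A'(\omega^*)-\mu I\big)+O(a^2).$$

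Thus $M(z_k)=M_*+tT$ with $T=A'(\omega^*)-\mu I+O(b)$, and Lemma 2.2 applies.

We claim that after $j$ passes through line 5, where $0\le j\le s$,

$$\|Qq\|=O(b\sigma^j),\qquad\mu(q)=\mu+O(b),\qquad M(\hat z)=M_*+\hat tT+O(b\sigma^{j+1}),\tag{2.7}$$

with $\hat t=\hat\omega-\omega^*=O(\theta\sigma)$. For $j=0$ this follows from (2.4) and $a^2\le b\sigma$.

Assume (2.7) for some $j<s$. Since $M(z_k)\Pi q=tT\Pi q$,

$$\begin{aligned}q-M(z_k)^{-1}M(\hat z)q&=M(z_k)^{-1}\big((t-\hat t)Tq+O(b\sigma^{j+1})\big)\\&=(1-\hat t/t)\,\Pi q+M(z_k)^{-1}O(b\sigma^{j+1}).\end{aligned}$$

Here $1-\hat t/t=1+O(\theta)$. By Lemma 2.2, the new normalized $q$ satisfies $\|Qq\|=O(b\sigma^{j+1})$ and differs from the old one by $O(b\sigma^j)$. In particular, $\mu(q)=\mu+O(b)$ still holds.

Now apply Lemma 2.1 to $(q,p)$, with error bounds $O(b\sigma^{j+1})$ and $a$. The starting point is admissible because $z_k-z^*=O(\sigma)$ and $\sigma^{s+1}\le b\sigma^{j+1}$. We obtain $\hat t=O(ab\sigma^{j+1})=O(\theta\sigma^{j+2})$ and

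$$M(\hat z)=M_*+\hat t\,\big(T+O(b)\big)+O(b^2\sigma^{2j+2})=M_*+\hat tT+O(b\sigma^{j+2}).$$

This proves (2.7).

After $s$ passes, $\|Qq\|=O(\theta^sa_{k+1})$, which is at most $a_{k+1}$ for small $\theta$. Also $\|Qp\|\le b_{k+1}$. The exchange therefore gives (2.6) for $k+1$. Lemma 2.1, applied to the last call of $Z$ with these bounds, gives (2.4).

It remains to bound the movement of the vectors. Line 5 moves $q$ by $O(b_k)$ and leaves $\mu(q)-\mu(p)=O(b_k)$. Hence line 3 of the next step also moves a vector by $O(b_k)$. Line 3 of step 0 moves $q$ by $O(a_0)$. The total movement is $O(\sum_kb_k)=O(\theta^2)$, so the pair never leaves the required neighborhood.

Finally, $\|\hat z_k-z^*\|=O(a_kb_k)\le\varepsilon_k$. □

## 3. A Lower Bound for the Non-smooth Case

We work over either $\mathbb R$ or $\mathbb C$. Fix $m\ge2$ and equally spaced numbers $-1=d_1<\dots<d_m=1$. Put

$$\bar A(\omega)=\bar A_0+\omega\bar A_1=\omega\operatorname{diag}(d_1,\dots,d_m)\oplus I_{n-m},\qquad\Omega=(-\tfrac14,\tfrac14).$$

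Let $\mathcal A_m(r)$ be the family of Hermitian pencils $A_0+\omega A_1$, of all sizes, such that

$$\|A_0-\bar A_0\|+\|A_1-\bar A_1\|\le r$$

and the smallest eigenvalue has multiplicity $m$ at some $\omega^*\in\Omega$. The problem is to maximize $\varphi=\lambda_n$.

Let $r\le r_0$, where $r_0$ is small and depends only on $m$. Standard perturbation bounds give $z^*=O(r)$, $\|M_*^\dagger\|\le2$, and an orthonormal basis $X=[e_1,\dots,e_m]+O(r)$ of $E$. The slopes are $d_i+O(r)$ and have both signs. Since $\varphi$ is concave, $\omega^*$ is its unique maximizer.

A method may know $m$, $r$ and $\bar A$. It then has a good initial guess for $z^*$ and for the whole eigenspace.

**Theorem 3.1.** *Let $s\ge1$, $m\ge2$, $L\ge0$ and $0<r\le r_0/2$. There is $\kappa=\kappa(s,m,L,r)$ with the following property. For every $s$-method with constant $L$, every $K\ge0$ and every $n\ge\kappa(K+1)$, there are an $n\times n$ pencil in $\mathcal A_m(r)$ and correct answers to the queries such that*

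$$\min\big\{|\hat\omega_k-\omega^*|,\ |\hat\lambda_k-\lambda^*|\big\}\ge\exp\big(-\kappa(s+1)^k\big),\qquad0\le k\le K.$$

As in [2, 11], we change the problem during the run without contradicting earlier answers. The use of unexplored orthogonal directions comes from [11]. What is specific to our problem is the measure of progress, which is an area.

First we show that the index of an eigenpair can be read from its eigenvector.

**Lemma 3.1.** *Let $A\in\mathcal A_m(r_0)$ and $\omega\in\Omega\setminus\{\omega^*\}$. Then $A(\omega)$ has exactly $m$ eigenvalues below $1/2$, and they are simple. Each has a unit eigenvector within $O(r_0)$ of a multiple of some $e_i$, $i\le m$. Its index is determined by $i$ and the sign of $\omega-\omega^*$.*

*Proof.* The count follows from Weyl's inequality. Let $(\lambda,w)$ be such an eigenpair. The last $n-m$ components of $w$ have norm $O(r_0)$. Since $X^{\mathrm H}M_*=0$,

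$$X^{\mathrm H}A_1w=\frac{\lambda-\lambda^*}{\omega-\omega^*}\,X^{\mathrm H}w.$$

So the quotient is bounded, and the first $m$ components of $w$ form an approximate eigenvector of $\operatorname{diag}(d_i)$ with residual $O(r_0)$. As the $d_i$ are distinct, $w$ is within $O(r_0)$ of a multiple of some $e_i$, and

$$\lambda=\lambda^*+(\omega-\omega^*)(d_i+O(r_0)).$$

By orthogonality of the eigenvectors, each $i$ occurs exactly once. □

A *state* consists of a pencil $A$ in the family and subspaces $V\subset H$ such that $A(\omega)u=u$ for all $\omega$ and all $u\perp H$. Then $E\subset H$. The action of $A$ on $V$ will never be changed.

Let $P$ be the orthogonal projector onto $V^\perp$, and let $\alpha_1\le\dots\le\alpha_m\le1$ be the singular values of $PX$. Define

$$\Delta=\alpha_1\alpha_2=\min\{\operatorname{area}(Px,Py):x,y\in E\text{ orthonormal}\},\tag{3.1}$$

where the area is the square root of the Gram determinant. We shall always have $\Delta>0$. Let the $m$ columns of $C$ be an orthonormal basis of $PE\subset H\cap V^\perp$.

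In the next two lemmas, $A\in\mathcal A_m(r_0/2)$, $\eta>0$ is sufficiently small, and constants depend only on $m$.

### 3.1. Answering a query

**Lemma 3.2.** *Suppose $n\ge\dim H+L+2m+2$. For any query there is a state $(\tilde A,\tilde V,\tilde H)$ with the following properties.*

1. *The pencil $\tilde A$ has the same $z^*$ as $A$, agrees with $A$ on $V$, and has coefficients within $O(\eta)$ of those of $A$.*
2. *The space $\tilde V$ contains $V$. It also contains the vector $u$ of a product, or the vector $w$ of a correct answer for $\tilde A$ to a solve or eigenpair query. Moreover, $\dim\tilde H\le\dim H+L+2m+2$.*
3. *For a product, $\tilde\Delta\ge\eta^2\Delta/2$. For a solve or eigenpair query at $\omega$, $\tilde\Delta\ge\eta|\omega-\omega^*|\Delta/20$.*

*Proof.* Enlarge $H$ to contain $u$, or $g$ and the columns of $B_1$. Choose $n\times m$ matrices $F,G$ whose $2m$ columns are orthonormal and orthogonal to $H$. With $\tau=1-\lambda^*\in(0,2)$, put

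$$\tilde A(\omega)=A(\omega)+\tau\big(\eta^2CC^{\mathrm H}-\eta FC^{\mathrm H}-\eta CF^{\mathrm H}\big)+\eta(\omega-\omega^*)\big(GC^{\mathrm H}+CG^{\mathrm H}\big).$$

The perturbation is $O(\eta)$ and vanishes on $V$. Furthermore,

$$\tilde A(\omega^*)-\lambda^*I=(M_*-\tau FF^{\mathrm H})+\tau(F-\eta C)(F-\eta C)^{\mathrm H}.$$

Both terms are positive semidefinite, because $M_*F=\tau F$. Their common kernel is $\tilde E=JE$, where $J=I+\eta FC^{\mathrm H}$. This proves property 1.

The map $J$ enlarges areas in $E$ by at most $1+\eta^2\le2$. For property 3 it is therefore enough to bound the area of the projections of $Jx,Jy$ onto $\tilde V^\perp$, for orthonormal $x,y\in E$, and then divide by 2.

For a product, take $\tilde V=H$ and $\tilde H=H+\operatorname{range}[F,G]$. The projection of $Jx$ is $\eta FC^{\mathrm H}x$, so the area is at least $\eta^2\Delta$.

For the other queries, take a correct answer for $\tilde A$. In every case,

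$$(\tilde A(\omega)-\lambda I)w\in H.\tag{3.2}$$

Put $\tilde V=V+\operatorname{span}\{w\}$ and $\tilde H=H+\operatorname{range}[F,G,w]$.

Let $W=\operatorname{range}[C,F,G]$, and let $\bar w=(\xi,\zeta,\chi)$ be the projection of $w$ onto $W$, written in this basis. Put $t=\omega-\omega^*$ and $e=\lambda-\lambda^*$. Multiplying (3.2) by $F^{\mathrm H}$ and $G^{\mathrm H}$ gives

$$(\tau-e)(\zeta-\eta\xi)=\eta e\,\xi,\qquad(\tau-e)\chi=-\eta t\,\xi.$$

Hence, whatever $\lambda$ is,

$$\varrho:=\|\zeta-\eta\xi\|+\|\chi\|\ge\eta\,\frac{|e|+|t|}{2+|e|}\,\|\xi\|\ge\frac{\eta|t|}2\|\xi\|.$$

Let $U=\{(v,\eta v,0)\}\subset W$, where $v$ ranges over all $m$-vectors. Then $\operatorname{dist}(\bar w,U)\ge\varrho/2$ and $\|\bar w\|\le2\|\xi\|+\varrho$. So either $\bar w=0$ or

$$\sin\angle(\bar w,U)\ge\eta|t|/10.\tag{3.3}$$

The projections of $Jx,Jy$ onto $W$ lie in $U$ and have area at least $\Delta$. If $\bar w\neq0$, projecting them further onto $W\cap\bar w^\perp$ multiplies this area by the sine of the angle between $\bar w$ and their plane. By (3.3), that factor is at least $\eta|t|/10$. If $\bar w=0$, nothing is lost. Since $W\cap\bar w^\perp\subset\tilde V^\perp$, property 3 follows. □

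### 3.2. Moving the extreme point

A general perturbation splits a multiple eigenvalue. The following one moves it intact.

**Lemma 3.3.** *There is $c>0$ for which either of the following can be achieved by adding $CSC^{\mathrm H}$ to $A_0$, with $S$ Hermitian and $\|S\|\le\eta$.*

*(a) Move $\omega^*$ by any prescribed $t$ with $|t|\le c\eta\Delta$, while $\lambda^*$ moves by at most $2|t|$.*

*(b) Keep $\omega^*$ fixed and move $\lambda^*$ by any prescribed $t$ with $|t|\le c\eta\Delta^2$.*

*The result is a state with the same $V$ and $H$, the same action on $V$, and $\tilde\Delta\ge\Delta/2$.*

*Proof.* For $(S,\omega)$ near $(0,\omega^*)$, the $m$ smallest eigenvalues of $B=A(\omega)+CSC^{\mathrm H}$ are separated from the others by at least $1/2$. Let $X$ be an orthonormal basis of their invariant subspace. Put $Y=C^{\mathrm H}X$ and $D=X^{\mathrm H}A_1X$. Starting from $(0,\omega^*)$, solve

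$$\dot S=-Y^{-\mathrm H}(\dot\omega D-\mu I)Y^{-1},\tag{3.4}$$

where

$$\text{(a)}\quad\dot\omega=1,\quad\mu=\frac{\operatorname{tr}(Y^{-\mathrm H}DY^{-1})}{\operatorname{tr}(Y^{-\mathrm H}Y^{-1})};\qquad\qquad\text{(b)}\quad\dot\omega=0,\quad\mu=1.$$

The right side of (3.4) does not depend on the choice of $X$, and it is smooth while $Y$ is invertible. In both cases $|\mu|\le2$.

Along the solution, choose $X$ with $X^{\mathrm H}\dot X=0$. Then

$$\frac{d}{dt}(X^{\mathrm H}BX)=\dot\omega D+Y^{\mathrm H}\dot SY=\mu I.$$

So the $m$ eigenvalues remain equal, and their common value $\lambda$ satisfies $\dot\lambda=\mu$.

Let $y_1\le\dots\le y_m\le1$ be the singular values of $Y$. Initially $y_i=\alpha_i$. In the singular bases of $Y$, the $(i,j)$ entry of $\dot S$ is $O(1/(y_iy_j))$. Thus all entries except the $(1,1)$ entry are $O(1/(y_1y_2))$. In case (a) that entry has the same bound, because $\operatorname{tr}\dot S=0$. In case (b), $\|\dot S\|=y_1^{-2}\le(y_1y_2)^{-2}$.

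Differentiating $(B-\lambda I)X=0$ gives

$$\dot YY^{-1}=-C^{\mathrm H}(B-\lambda I)^\dagger\big(\dot\omega A_1XY^{-1}+C\dot S\big)=O\big(y_1^{-1}+\|\dot S\|\big).$$

The norm of this matrix bounds the rate of change of each $\log y_i$. As long as $y_1y_2\ge\Delta/2$, this rate and $\|\dot S\|$ are $O(\Delta^{-1})$ in case (a) and $O(\Delta^{-2})$ in case (b). For small $c$, the solution therefore exists on the stated interval, with $\|S\|\le\eta$ and $y_1y_2\ge\Delta/2$.

The columns of $C$ lie in $H\cap V^\perp$. Hence the result is a state, the action on $V$ is unchanged, and $\tilde\Delta\ge y_1y_2$. □

### 3.3. Proof of Theorem 3.1

Put $R=s+L$. For a small $\eta_0>0$, depending only on $s,m,L,r$, define

$$\eta_k=2^{-k}\eta_0,\qquad\delta_0=\eta_0^{3R+2},\qquad\delta_{k+1}=\eta_k^{3R+3}\delta_k^{s+1}.\tag{3.5}$$

Start from $A=\bar A$, $V=\{0\}$ and $H=\operatorname{span}\{e_1,\dots,e_m\}$, so that $\Delta=1$. Answer the initial products by Lemma 3.2 with $\eta=\eta_0$. Then, for $k=0$,

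$$\Delta\ge\delta_k/\eta_k^2\quad\text{at the start of step }k.\tag{3.6}$$

Suppose that (3.6) holds and that the method announces $\hat z_k$ and $\omega_k$. We use both lemmas with $\eta=\eta_k$.

One of the three points $\omega^*-2\delta_k$, $\omega^*$, $\omega^*+2\delta_k$ has distance at least $\delta_k$ from both $\omega_k$ and $\hat\omega_k$. Move $\omega^*$ there by Lemma 3.3(a). Then move $\lambda^*$ by $0$ or $2\delta_k^2$, using Lemma 3.3(b), so that $|\hat\lambda_k-\lambda^*|\ge\delta_k^2$. For small $\eta_0$, (3.6) permits both moves.

All later moves together change $z^*$ by $O(\delta_{k+1})$, which is at most $\delta_k^2/2$. So from now on,

$$|\omega_k-\omega^*|\ge\frac{\delta_k}2,\qquad|\hat\omega_k-\omega^*|\ge\frac{\delta_k}2,\qquad|\hat\lambda_k-\lambda^*|\ge\frac{\delta_k^2}2,\tag{3.7}$$

and $\omega_k-\omega^*$ keeps its sign.

Answer the queries of step $k$ by Lemma 3.2. Every $\omega_j$ with $j\le k$ is at distance at least $\delta_k/2$ from $\omega^*$. At the end of the step, therefore,

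$$\Delta\ge\frac{\delta_k}{4\eta_k^2}\Big(\frac{\eta_k^2}2\Big)^{L}\Big(\frac{\eta_k\delta_k}{40}\Big)^{s}\ge\eta_k^{3R}\delta_k^{s+1}\ge\frac{\delta_{k+1}}{\eta_{k+1}^2}.$$

This is (3.6) for $k+1$. We stop after the two moves of step $K$.

The total perturbation is $O(R\eta_0)$, which is at most $r$ for small $\eta_0$. So every pencil in the construction lies in $\mathcal A_m(r)$. The construction uses at most $m+(K+1)R(L+2m+2)$ dimensions.

Every answer is correct for the final pencil. Indeed, its vector $u$ or $w$ was placed in $V$, and all later perturbations vanish on $V$. Products, solutions of (1.2), null vectors and eigenpairs are therefore preserved. Each eigenpair also keeps its index, by Lemma 3.1 and the constant sign of $\omega_j-\omega^*$.

Finally, (3.5) gives

$$\log\frac1{\delta_{k+1}}=(s+1)\log\frac1{\delta_k}+(3R+3)\log\frac{2^k}{\eta_0}.$$

Since $\sum_k(k+1)(s+1)^{-k}$ converges, $\log(1/\delta_k)=O((s+1)^k)$. The theorem follows from (3.7). □

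**Corollary 3.1.** *For all $s\ge1$, $m\ge2$ and all sufficiently small $r>0$, the largest order of an $s$-method on $\mathcal A_m(r)$ is $s+1$.*

*Proof.* Theorem 3.1 excludes every larger order. Conversely, fix $\mu^*\in(-1,1)$ different from all $d_i$. For small $r$, one value of $\beta$ serves the whole family. The point $z^*$ and the vectors (2.2) can be taken within $O(r)$ of those of $\bar A$. So Theorem 2.1 applies with the data of $\bar A$ as the initial guess. □

## 4. Examples

We return to the question of [6, Section 3.3] about multiplicity greater than 2. Algorithm 3.2 of [6] has a constant two-column border $C$. At each iterate it computes $X$ and $F$ from

$$M(z)X+CF=0,\qquad C^{\mathrm H}X=I.$$

It stops with a failure message if $X^{\mathrm H}A'X$ is definite. Otherwise it chooses $d\ne0$ with $d^{\mathrm H}X^{\mathrm H}A'Xd=0$ and makes a Newton step for $F(z)d=0$.

In [6, Example 4.3], the start is $(\omega_0,\varphi(\omega_0))$, and $C$ consists of the eigenvectors of $A(\omega_0)$ with the largest and smallest slopes. We use the same rule. Differentiating the equations above gives

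$$F_\omega=-X^{\mathrm H}A'X,\qquad F_\lambda=X^{\mathrm H}X.\tag{4.1}$$

**Example 4.1.** This example shows that the algorithm need not converge locally when $m=3$. Let

$$A(\omega)=(\omega-\omega^2)\,e_1e_1^{\mathrm T}+\frac\omega2\,v_2v_2^{\mathrm T}+(-\omega+3\omega^2)\,v_3v_3^{\mathrm T},$$

where $v_2=(0,\cos\omega,\sin\omega)^{\mathrm T}$ and $v_3=(0,-\sin\omega,\cos\omega)^{\mathrm T}$. The largest eigenvalue has a strict local minimum at $0$, where the slopes are $1$, $1/2$ and $-1$.

Take any $\omega_0$ with $0<|\omega_0|\le0.1$. Then $C=[e_1,v_3(\omega_0)]$, and initially $X=C$. The matrix $X^{\mathrm T}A'X$ is diagonal and indefinite, so both components of $d$ are nonzero. By (4.1), the Newton step goes to the intersection of the tangents

$$\lambda=(1-2\omega_0)\omega+\omega_0^2,\qquad\lambda=(-1+6\omega_0)\omega-3\omega_0^2.$$

This is the point $(\omega_1,\omega_1/2)$ with $\omega_1=-2\omega_0^2/(1-4\omega_0)\ne0$. It lies on the middle eigenvalue curve.

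Since $v_3(\omega_0)^{\mathrm T}v_2(\omega_1)=\sin(\omega_1-\omega_0)\ne0$, the bordered matrix is nonsingular there, and

$$X=\Big[e_1,\ \frac{v_2(\omega_1)}{\sin(\omega_1-\omega_0)}\Big],\qquad X^{\mathrm T}A'X=\operatorname{diag}\Big(1-2\omega_1,\ \frac1{2\sin^2(\omega_1-\omega_0)}\Big).$$

The last matrix is positive definite. So for every such $\omega_0$ and every sufficiently small tolerance, the algorithm reports failure in its second step. In contrast, Theorem 2.1 applies with $\mu^*=0$ and $p^*,q^*=(e_1\pm e_3)/\sqrt2$.

**Example 4.2.** This example explains the fast convergence reported in [6, Example 4.3]. There $A''=-A$ and $A(\pi/4)=\sqrt2\,I$. With $t=\omega-\pi/4$, it follows that

$$A(\omega)=\sqrt2\cos t\;I+\sin t\;A'(\pi/4).$$

The eigenvectors are constant, so $X=C$ at every step. The two Newton equations, divided by the components of $d$ and subtracted, give

$$t_{k+1}=t_k-\tan t_k.$$

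From $\omega_0=0$ we obtain $\omega_1=1$ and $\omega_2=0.78204\ldots$, in agreement with [6, Table 4.3]. This scalar iteration is cubic. The observed rate thus comes from the special form of the test problem.

## 5. Conclusions

At a crossing whose slopes are not all equal, the optimal local order of deterministic $s$-methods, uniformly in the matrix size, is $s+1$ for every multiplicity. Unbordered solves with one factorization per step attain it. Memory, wider borders and exact eigenvectors cannot improve it. Algorithm 3.2 of [6], on the other hand, can fail at multiplicity 3.

Our results assume exact arithmetic, and we have not studied Algorithm 2.1 under rounding errors. It remains open whether randomization helps, and whether order $s+1$ can be reached with the constant border of [6].
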